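\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\st}{\preceq_{\mathrm{st}}}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\allowdisplaybreaks
\title{On stochastic ordering of random recursive trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random $b$-ary and linear recursive trees form one scale, which leads from the binary search tree through the random recursive tree to ever stronger preferential attachment.
We prove that the height and the internal path length decrease stochastically along this scale, for every size of the trees.
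For any two fixed models the same holds for the Wiener index once the size is large enough.
If the upper model is the binary search tree or the lower model is a linear recursive tree, we couple the trees so that the ancestor relation of the lower one is contained in that of the upper one.
A causal coupling with this property exists if and only if the lower model is a linear recursive tree.
\end{abstract}

\section{Introduction}
Several standard random trees are generated by one rule.
Take a parameter
\[
\theta\in\Theta:=(0,1]\cup\Big\{\frac b{b-1}: b=2,3,\ldots\Big\}
\]
and put $a:=\theta-1$.
The tree $T_1$ is a root with label $1$.
Given $T_n$, the node $n+1$ becomes a child of $v$ with probability
\begin{equation}\label{rule}
\frac{\theta-a\deg(v)}{n+a},
\end{equation}
where $\deg(v)$ counts the children of $v$.
For $\theta=b/(b-1)$ this is the random $b$-ary recursive (or increasing) tree of \citet{BFS}, and $\theta=2$ gives the random binary search tree.
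For $\theta\le1$ it is the linear recursive tree of \citet{Pittel} with weights $1+\beta\deg(v)$, where $\beta=1/\theta-1$.
In particular, $\theta=1$ gives the random recursive tree and $\theta=1/2$ the plane oriented recursive tree.

We write $H_n$ for the height of $T_n$, $P_n$ for its internal path length (the total depth of its nodes) and $W_n$ for its Wiener index (the total distance over all unordered pairs of nodes).
Typically $P_n$ is close to $\theta n\log n$ and $W_n$ is close to $\theta n^2\log n$; for limit laws see \citet{Roesler}, \citet{Neininger} and \citet{MR}.
Tail bounds for the Wiener index of the binary search tree are due to \citet{AKN}.
\citet{Munsonius} carried them over to $b$-ary trees.
His key step is a coupling of P\'olya urns, which shows that the ranked sizes of the $b$ largest subtrees of the root decrease stochastically when $b$ is replaced by $b+1$.

That comparison concerns the first split only.
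In this paper we ask whether the trees themselves are ordered.
Are the path length and the Wiener index stochastically monotone in $\theta$, with the binary search tree as the worst case?

Throughout, $\tilde\theta<\theta$ are two elements of $\Theta$, a tilde marks the objects that belong to $\tilde\theta$, and $X\st Y$ means that $\P(X>t)\le\P(Y>t)$ for all real $t$.
Our main result is the following.

\begin{theorem}\label{thm-wiener}
For all $\tilde\theta<\theta$ in $\Theta$ there is an $n_0=n_0(\tilde\theta,\theta)$ such that
\[
\tilde W_n\st W_n\qquad\text{for all } n\ge n_0.
\]
\end{theorem}

The point is that one $n_0$ serves for all thresholds $t$, from the value $(n-1)^2$ of the star to the value $(n^3-n)/6$ of the path.
The tail bounds mentioned above do not give this.
Their exponents are determined only up to constant factors, and the lower bounds concern thresholds of order $n^2\log n$.

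For distances from the root no restriction on $n$ is needed.
Let $N_n(k)$ be the number of nodes of $T_n$ of depth at least $k$.

\begin{theorem}\label{thm-levels}
The tree processes for all parameters in $\Theta$ can be constructed on one probability space so that $\tilde N_n(k)\le N_n(k)$ for all $n$, $k$ and $\tilde\theta<\theta$.
In particular, for every $n\ge1$,
\[
\tilde H_n\st H_n\qquad\text{and}\qquad\tilde P_n\st P_n.
\]
\end{theorem}

In many cases the trees can even be compared node by node.
We write $\tilde T_n\sqsubseteq T_n$ if, whenever $i$ is an ancestor of $j$ in $\tilde T_n$, it is also an ancestor of $j$ in $T_n$.
A coupling of the two processes is \emph{nested} if almost surely $\tilde T_n\sqsubseteq T_n$ for all $n$.
It is \emph{causal} if, given the pair $(\tilde T_n,T_n)$, each tree makes its next step according to its own rule \eqref{rule}.
The urn coupling of \citet{Munsonius} is causal in this sense.

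\begin{theorem}\label{thm-nested}
Let $\tilde\theta<\theta$ be in $\Theta$.
\begin{enumerate}
\item[(i)] A nested coupling exists if $\tilde\theta\le1$ or $\theta=2$.
\item[(ii)] A causal nested coupling exists if and only if $\tilde\theta\le1$.
\end{enumerate}
\end{theorem}

Thus the binary search tree contains the ancestor relation of every other model, but for $b$-ary trees with $b\ge3$ the coupling has to anticipate the future.
If the edge above node $j$ gets the same weight in both trees, we obtain a comparison for trees with weighted edges.

\begin{corollary}
Let $\tilde\theta<\theta$ with $\tilde\theta\le1$ or $\theta=2$.
Give the edges independent non-negative weights with a common distribution, independently of the trees.
Then for every $n$ the weighted path length and the weighted height of $\tilde T_n$ are stochastically smaller than those of $T_n$.
\end{corollary}

Neither coupling orders the Wiener index.
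Take a root with one child and two grandchildren, and move one grandchild up to the root.
This makes the tree smaller with respect to $\sqsubseteq$, but raises its Wiener index from $9$ to $10$.
We therefore prove Theorem \ref{thm-wiener} by comparing the two distributions separately in each range of $t$.
Theorem \ref{thm-nested} enters in the range closest to the star.

The closest recent work is that of \citet{Moench}, who asks whether stronger preferential attachment makes a tree shallower.
He studies the logarithmic growth constants of depth and height for non-decreasing attachment functions, and gives sufficient conditions and a counterexample.
For affine functions he notes that these constants are monotone.
Theorem \ref{thm-levels} orders the whole distribution of the height for each $n$ and includes the $b$-ary trees.
\citet{ABD} prove a stochastic ordering of heights in a different setting, that of uniform trees with given degrees.
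Theorem \ref{thm-nested} has two classical precursors.
The natural correspondence \citep[see][]{HJ} compares a recursive tree with a binary search tree that has one node fewer.
The redirection mechanism of \citet{KR} nests linear recursive trees, with a different convention at the root.
The $b$-ary trees with $b\ge3$ are covered by neither.

Section \ref{sec-coupling} collects basic facts and proves Theorems \ref{thm-levels} and \ref{thm-nested}.
The left tails of the Wiener indices are compared in Section \ref{sec-left} and the right tails in Section \ref{sec-right}, where Theorem \ref{thm-wiener} is deduced.

We write $D(v)$ for the set formed by $v$ and its descendants, $s_v:=|D(v)|$ for the \emph{size} of $v$, and $m(s):=\min(s,n-s)$.
Then
\[
P_n=\sum_{v\ne1}s_v\qquad\text{and}\qquad W_n=\sum_{v\ne1}s_v(n-s_v)\le nP_n .
\]
If the root is moved to a centroid, the sizes of the non-root nodes become the numbers $m(s_v)$, $v\neq1$.
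The letters $c$ and $C$ stand for positive constants, which may depend on $\tilde\theta$ and $\theta$ and may change from line to line.

\section{Couplings of the tree processes}\label{sec-coupling}

\subsection{Basic facts}
The facts in this subsection are standard.
The numerators in \eqref{rule} add up to $s_v+a$ over $D(v)$.
Hence the next node joins $D(v)$ with probability $(s_v+a)/(n+a)$.
This ratio is a martingale in $n$, so
\begin{equation}\label{ancestor}
\P(j\text{ is an ancestor of }i\mid T_k)=\frac{\theta}{j+a}\qquad(k\le j<i).
\end{equation}
By formulas (1) and (2) of \citet{Sulzbach}, we have for every $\theta\in\Theta$
\begin{equation}\label{moments}
\E P_n=\theta n\log n+O(n)\qquad\text{and}\qquad\Var P_n=O(n^2).
\end{equation}

With $w(d):=\prod_{i=0}^{d-1}(\theta-ai)\ge0$, every increasingly labelled tree $T$ with $n$ nodes has probability
\begin{equation}\label{law}
\P(T_n=T)=\frac{\prod_v w(\deg(v))}{\prod_{j=1}^{n-1}(j+a)}.
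\end{equation}
So, given the shape of $T_n$, all increasing labellings are equally likely.
Moreover, given their label sets, the subtrees of the root are independent trees of the same model.
We call this the \emph{branching property}.

Put
\[
r_n:=\prod_{j=1}^{n-1}\frac{j+a}{j}\qquad\text{and}\qquad\varphi(y):=\sum_{d\ge0}w(d)\frac{y^d}{d!}=(1+ay)^{\theta/a}\quad(y\ge0),
\]
where $\varphi(y)=e^y$ if $a=0$, and $\varphi(y)=\infty$ if $1+ay\le0$.
Note that $cn^a\le r_n\le Cn^a$.
The exponential generating function of the numerators in \eqref{law} is $Y_0(z)=\sum_n r_nz^n/n$.
It satisfies $Y_0'=\varphi(Y_0)=(1-z)^{-\theta}$, and so $\varphi'(Y_0)=\theta/(1-z)$.
Marking one subtree of the root gives
\begin{equation}\label{child}
\E\,\#\{\text{children of the root of $T_n$ of size }s\}=\frac{\theta r_s}{s\,r_n}\qquad(1\le s<n).
\end{equation}

\begin{lemma}\label{lem-path}
Choose a node $V$ of $T_n$ by the rule \eqref{rule}.
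The sizes of the non-root nodes on the path from the root to $V$ form a random set which contains each $s\in\{1,\ldots,n-1\}$ independently with probability $\theta/(s+\theta)$.
\end{lemma}

\begin{proof}
By \eqref{child}, the first step leads to a node of size $s$ with probability
\[
\frac{\theta r_s}{s\,r_n}\cdot\frac{s+a}{n+a}=\frac{\theta}{s+\theta}\prod_{j=s+1}^{n-1}\frac{j}{j+\theta}.
\]
The claim follows by induction from the branching property.
\end{proof}

\subsection{Causal couplings}
As in the urn coupling of \citet{Munsonius}, transition probabilities need to be compared only in those coordinates in which the two processes agree.

\begin{proof}[Proof of Theorem \ref{thm-levels}]
We drop the index $n$, and let $l(k):=N(k)-N(k+1)$ be the number of nodes of depth $k$.
Summing over the subtrees rooted at these nodes, we see that the parent of $n+1$ has depth at least $k$ with probability
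\[
q(k)=\frac{N(k)+a\,l(k)}{n+a}=\frac{N(k+1)+\theta\,l(k)}{n+a}.
\]
Take a new random variable $U$, uniform on $(0,1)$ and common to all parameters.
Let the parent have depth $\max\{k:U\le q(k)\}$.
Use a second uniform variable to choose it within this level, in proportion to \eqref{rule}.
Each process then has the right law, and $N(k+1)$ increases by one exactly if $U\le q(k)$.

Suppose that $\tilde N(k)\le N(k)$ for all $k$ at time $n$.
The inequality at $k+1$ can break only if $\tilde N(k+1)=N(k+1)$.
In that case $\tilde l(k)\le l(k)$, and therefore
\[
\tilde q(k)\le\frac{N(k+1)+\tilde\theta\,l(k)}{n+\tilde a}=\frac{N(k)+\tilde a\,l(k)}{n+\tilde a}\le q(k).
\]
The last step uses $N(k)\le n\,l(k)$, which holds because $l(k)=0$ implies $N(k)=0$.
So all the inequalities persist.
Finally, $P_n=\sum_{k\ge1}N_n(k)$ and $H_n=\max\{k:N_n(k)>0\}$.
\end{proof}

Now suppose that $\tilde T_n\sqsubseteq T_n$, and let $\tilde V$ and $V$ be the parents of $n+1$.
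A set $D(u)$, formed in $T_n$, is closed under taking descendants in $\tilde T_n$.
So it is the disjoint union of some number $c_u\ge1$ of subtrees of $\tilde T_n$.
Under the respective rules,
\begin{equation}\label{two-weights}
\P(V\in D(u))=\frac{s_u+a}{n+a}\qquad\text{and}\qquad\P(\tilde V\in D(u))=\frac{s_u+c_u\tilde a}{n+\tilde a}.
\end{equation}

\begin{lemma}\label{lem-causal}
Let $\tilde\theta\le1$.
Started from any pair $\tilde T_k\sqsubseteq T_k$, the two processes can be coupled causally so that $\tilde T_n\sqsubseteq T_n$ for all $n\ge k$.
\end{lemma}

\begin{proof}
Assume $\tilde T_n\sqsubseteq T_n$.
Since $\tilde a\le0$ and $s_u\le n$,
\[
\frac{s_u+c_u\tilde a}{n+\tilde a}\le\frac{s_u+\tilde a}{n+\tilde a}\le\frac{s_u+a}{n+a}.
\]
By the theorem of \citet{Strassen}, two laws on a finite partially ordered set have an ordered coupling if they are ordered on all increasing sets.
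For the ancestor order of $T_n$, the increasing sets are disjoint unions of sets $D(u)$.
So we can arrange that $\tilde V$ equals $V$ or is an ancestor of $V$ in $T_n$.
Then $\tilde T_{n+1}\sqsubseteq T_{n+1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-nested}(ii)]
Sufficiency is Lemma \ref{lem-causal}.
Now let $\tilde a>0$ and suppose that a causal nested coupling exists.
We follow the node $u=2$.
Nestedness forces $V\in D(2)$ whenever $\tilde V\in D(2)$.
The number $c_2$ increases exactly if $V\in D(2)$ and $\tilde V\notin D(2)$.
By \eqref{two-weights}, this has conditional probability
\[
g_n=\frac{s_2+a}{n+a}-\frac{s_2+c_2\tilde a}{n+\tilde a}.
\]
From $g_n\ge0$ and $\tilde a<a$ we get $c_2\tilde a<a$.
So there is a largest value $c^*$ that $c_2$ ever takes with positive probability, and $c^*\tilde a<a$.

Start from a pair of trees of positive probability with $c_2=c^*$.
With positive probability, $V$ avoids $D(2)$ during any prescribed number of further steps.
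Then $s_2$ and $c_2$ stay fixed, and $ng_n\to a-c^*\tilde a>0$.
Hence $c_2$ reaches $c^*+1$ with positive probability, a contradiction.
\end{proof}

\subsection{Coupling with the binary search tree}
We look ahead to the limiting proportions of the $b$ subtrees of the root, and merge them into two groups.

\begin{lemma}\label{lem-merge}
Let $b\ge3$ and let $(Y_1,\ldots,Y_b)$ be Dirichlet distributed with all parameters equal to $\alpha:=1/(b-1)$.
Using additional randomness, one can choose a set $A\subset\{1,\ldots,b\}$ such that $\sum_{i\in A}Y_i$ is uniform on $[0,1]$.
\end{lemma}

\begin{proof}
It suffices to find a subset sum that is uniform on $[0,1/2]$, since we may then pass to the complement with probability $1/2$.

A size-biased pick $X$ from the $Y_i$ has the law $\mathrm{Beta}(1+\alpha,1)$.
So the subset sum $M:=\min(X,1-X)$ has density
\[
p(x)=(1+\alpha)\big(x^\alpha+(1-x)^\alpha\big)\qquad(0<x<1/2).
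\]
This function is increasing and takes values in $[1+\alpha,2(1+\alpha)]$.

The other $b-1$ coordinates, divided by $1-X$, are Dirichlet distributed and independent of $X$.
A size-biased pick from them has the law $\mathrm{Beta}(1+\alpha,1-\alpha)$.
Let $F$ be this pick or one minus it, with probability $1/2$ each.
As $\alpha\le1/2$, the density of $F$ at $y$ is
\[
\frac{\sin\pi\alpha}{\pi\alpha}\cdot\frac12\left(\Big(\frac y{1-y}\Big)^{\alpha}+\Big(\frac{1-y}y\Big)^{\alpha}\right)\ge\frac2\pi>\frac12 .
\]
The variable $M^*:=(1-X)F$ is also a subset sum.
For $0<y<x<1/2$ the joint density $q$ of $(M,M^*)$ satisfies
\[
q(x,y)\ge\frac{1+\alpha}2\left(\frac{(1-x)^\alpha}{x}+\frac{x^\alpha}{1-x}\right)\ge\frac{p(x)}4\left(\frac1x+\frac1{1-x}\right)\ge p(x)\ge2\big(p(x)-p(y)\big).
\]
The second step is Chebyshev's sum inequality.

We now make a correction of Metropolis type.
If $M^*<M$, replace $M$ by $M^*$ with probability $2(p(M)-p(M^*))/q(M,M^*)$.
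The result has density
\[
p(x)-\int_0^x2\big(p(x)-p(y)\big)\,dy+\int_x^{1/2}2\big(p(y)-p(x)\big)\,dy=2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-nested}(i)]
By Lemma \ref{lem-causal}, only the case $\theta=2$, $\tilde\theta=b/(b-1)$ with $b\ge3$ remains.
We first construct $\tilde T_n\sqsubseteq T_n$ for fixed $n$, by induction on $n$.

Take $Y$ and $A$ from Lemma \ref{lem-merge}.
Divide $[0,1]$ into intervals $I_1,\ldots,I_b$ of lengths $Y_1,\ldots,Y_b$, placing those with index in $A$ to the left of the others.
Put $U_1:=\sum_{i\in A}Y_i$, and let $U_2,\ldots,U_n$ be independent, uniform on $[0,1]$ and independent of $(Y,A)$.
Then $U_1,\ldots,U_n$ are independent uniform keys.
Let $T_n$ be their binary search tree, labelled by insertion times.
In this tree, $j$ is an ancestor of $k>j$ if and only if no key with index less than $j$ lies between $U_j$ and $U_k$.

Let $B_i:=\{j\ge2:U_j\in I_i\}$, and let $T^{(i)}$ be the binary search tree of the keys with index in $B_i$.
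Almost surely, a key that lies between two of these keys also has its index in $B_i$, because $U_1$ is an endpoint of the intervals.
So every ancestor relation of $T^{(i)}$ holds in $T_n$.

Given $B_1,\ldots,B_b$, the $T^{(i)}$ are independent random binary search trees.
By induction we can choose conditionally independent $b$-ary recursive trees $\tilde T^{(i)}\sqsubseteq T^{(i)}$.
Attach them to a root $1$ to obtain $\tilde T_n\sqsubseteq T_n$.
In a $b$-ary recursive tree, the labels $2,\ldots,n$ are sent to the $b$ positions below the root by a P\'olya urn.
Equivalently, they are sent there independently with probabilities distributed as $Y$.
Hence $\tilde T_n$ has the right law, by the branching property.

The couplings of the two infinite processes form a weakly compact set.
Those with $\tilde T_n\sqsubseteq T_n$ almost surely form a decreasing sequence of non-empty closed subsets.
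Any element of their intersection is nested.
\end{proof}

\section{The left tail of the Wiener index}\label{sec-left}
In this section and the next, $t=t_n>0$ is a sequence of thresholds.
We put $x:=t/n^2$ and assume that
\begin{equation}\label{tau}
\frac{x}{\log n}\to\tau\in[0,\infty].
\end{equation}
All limits may be taken along a subsequence.

\subsection{Thresholds of order $n^2\log n$}
The nodes of small size contribute their typical share except on a very unlikely event.
To show this we perturb the differential equation $Y_0'=\varphi(Y_0)$, in the spirit of \citet{FGM}.
Let $X_K:=\sum_{v:\,s_v\le K}s_v$.

\begin{lemma}\label{lem-bulk}
Fix $\delta>0$ and $\gamma\in(0,1)$, and let $K=n^{1-\gamma}$.
Then
\[
\P\big(X_K(T_n)\le(\theta-\delta)\,n\log K\big)\le\exp\big(-n^{\gamma-o(1)}\big).
\]
\end{lemma}

\begin{proof}
Let $u:=1/(K\log^2K)$ and $y_k:=r_k\E e^{-uX_K(T_k)}$.
Define the polynomials
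\[
Y(z):=\sum_{k\le n}y_k\frac{z^k}k\qquad\text{and}\qquad\Delta(z):=\sum_{k\le K}r_k\,\E\big[e^{-uP_k}\big]\big(1-e^{-uk}\big)z^{k-1}.
\]
By decomposition at the root, the coefficient of $z^{k-1}$ in $\varphi(Y(z))$ is $y_k$ for $K<k\le n$.
For $k\le K$ it is $r_k\E e^{-uP_k}=y_ke^{uk}$.
All other coefficients are non-negative.
Thus $Y'\le\varphi(Y)-\Delta$ on $[0,\infty)$.

The function $\Psi(y):=\int_0^y dv/\varphi(v)$ satisfies $1/\varphi=(1-\Psi)^\theta$, and
\[
\frac{d}{dz}\Psi(Y(z))\le1-\frac{\Delta(z)}{\varphi(Y(z))}.
\]
This gives first $\Psi(Y(z))\le z$, and hence $1/\varphi(Y(z))\ge(1-z)^\theta$ on $[0,1]$.
Integrating again, we get $\Psi(Y(z))\le z-\varrho$ for $z\ge1$, where
\[
\varrho:=\int_0^1\Delta(z)(1-z)^\theta\,dz=\sum_{k\le K}\frac{\theta\,\E[e^{-uP_k}](1-e^{-uk})}{(k+a)(k+\theta)}=(\theta+o(1))\,u\log K .
\]
Here we used that $1\ge\E e^{-uP_k}\ge e^{-u\E P_k}\to1$ uniformly in $k\le K$, by \eqref{moments}.

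Note that $n\varrho=n^{\gamma-o(1)}$.
At $z=1+\varrho-1/n$ we obtain
\[
y_nz^{n-1}\le Y'(z)\le\varphi(Y(z))\le n^\theta.
\]
So $\E e^{-uX_K(T_n)}\le\exp(-(\theta+o(1))un\log K)$, and Markov's inequality finishes the proof.
\end{proof}

Put $\kappa:=1/\log b$ if $\theta=b/(b-1)$, and $\kappa:=0$ if $\theta\le1$.
In both cases $\kappa<\theta$.
The remaining nodes obey an entropy bound.

\begin{lemma}\label{lem-entropy}
Fix $\gamma\in(0,1)$ and let $K=n^{1-\gamma}$.
Uniformly over the possible values of $T_n$ with $W_n\le\theta n^2\log n$,
\[
\sum_{v:\,m(s_v)>K}s_v(n-s_v)\ge(\gamma\kappa-o(1))\,n^2\log n .
\]
\end{lemma}

\begin{proof}
We may assume $\theta=b/(b-1)$.
Move the root to a centroid; all sizes now refer to the new root.
Every non-root node still has at most $b$ children.
A non-root node of size greater than $H:=n/\log n$ contributes at least $nH/2$ to $W_n$.
So there are $O(\log^2n)$ nodes of size greater than $H$.
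Removing them leaves $O(\log^2n)$ subtrees, whose sizes $k_i\le H$ add up to $n-O(\log^2n)$.

The function $\chi(s):=s\max(\log(s/K),0)$, with $\chi(0)=0$, is convex.
Hence $\sum_i\chi(k_i)\ge(\gamma-o(1))n\log n$.
If a non-root node of size $s>K$ has children of sizes $j_1,j_2,\ldots$, convexity also gives
\[
\chi(s)-\sum_i\chi(j_i)\le s\log\frac sK-(s-1)\log\frac{s-1}{bK}\le s\log b+\log n+1=s(\log b+o(1)).
\]
For $s\le K$ the left side vanishes.
Summed over the nodes of the subtrees above, the left sides telescope to $\sum_i\chi(k_i)$.
So the sizes in $(K,H]$ add up to at least $(\gamma\kappa-o(1))n\log n$.
Multiplying by $n-H$ gives the claim.
\end{proof}

\begin{proposition}\label{prop-left}
Let $\tau<\theta$ in \eqref{tau}, and assume $\tau>0$ or $\theta>1$.
Then $\P(W_n\le t)\le\P(\tilde W_n\le t)$ for large $n$.
\end{proposition}

\begin{proof}
If $\tau<\kappa$, Lemma \ref{lem-entropy} with $\gamma$ close to $1$ gives $\P(W_n\le t)=0$ for large $n$.
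So assume $\tau\ge\kappa$; then $\tau>0$.
Consider the decreasing functions
\[
\ell(\gamma):=(1-\gamma)\theta+\gamma\kappa\qquad\text{and}\qquad\tilde\ell(\gamma):=(1-\gamma)\tilde\theta+\gamma\tilde\kappa ,
\]
and fix $\gamma\in(0,1)$.
The nodes of size at most $K=n^{1-\gamma}$ contribute at least $(n-K)X_K$ to $W_n$.
Hence Lemmas \ref{lem-bulk} and \ref{lem-entropy} yield
\begin{equation}\label{left-upper}
\P(W_n\le t)\le\exp\big(-n^{\gamma-o(1)}\big)\qquad\text{if }\tau<\ell(\gamma).
\end{equation}

Next let $k=\lceil n^\gamma\rceil$.
With probability at least $(c/k)^k$, the tree $\tilde T_k$ is filled level by level; for $\tilde\theta\le1$ this means that it is a star centred at the root.
Its height is then at most $\tilde\kappa\log k+1$.
By \eqref{ancestor}, the conditional expected depth of every node of $\tilde T_n$ is at most $(\tilde\ell(\gamma)+o(1))\log n$.
Since $\tilde W_n\le n\tilde P_n$, Markov's inequality gives
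\begin{equation}\label{left-lower}
\P(\tilde W_n\le t)\ge\exp\big(-n^{\gamma+o(1)}\big)\qquad\text{if }\tau>\tilde\ell(\gamma).
\end{equation}

Let $\gamma^*\in(0,1]$ solve $\ell(\gamma^*)=\tau$.
Then $\tilde\ell(\gamma^*)<\tau$.
Indeed, $\tilde\theta<\theta$ and $\tilde\kappa\le\kappa$, and if $\gamma^*=1$ then $\kappa=\tau>0$ and so $\tilde\kappa<\kappa$.
Choose $0<\gamma_1<\gamma_2<\gamma^*$ with $\tilde\ell(\gamma_1)<\tau$.
Now apply \eqref{left-lower} with $\gamma_1$ and \eqref{left-upper} with $\gamma_2$.
\end{proof}

\subsection{Small thresholds for linear recursive trees}
If $\theta\le1$ and $\tau=0$, both critical exponents in the last proof equal $1$, and we need a different argument.
We show that a small Wiener index forces some earlier tree $T_k$ to consist mostly of leaves.
Such a tree is exponentially more likely under $\tilde\theta$, and from time $k$ on we use the nested coupling.

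\begin{lemma}\label{lem-leaves}
Let $I_k$ be the number of nodes of $T_k$ that are not leaves.
Summing over the powers of two $k\le n$, we have
\[
\sum_k\frac1k\,\E[I_k\mid\text{shape of }T_n]\le\frac{4(P_n+n)}n .
\]
\end{lemma}

\begin{proof}
Fix the shape and give it a uniform increasing labelling.
Let $J_v$ be the number of labels in $D(v)$ that are at most $k$.
Then $I_k=\#\{v:J_v\ge2\}$.
We write $(j)_2=j(j-1)$.

Let $u$ be a child of $v$.
Given the labels of $D(v)$, those of $D(u)$ form a uniform $s_u$-subset of all but the smallest.
If $J_v\le2$, then $(J_u)_2=0$.
If $J_v=j\ge3$, the conditional mean of $(J_u)_2$ is
\[
(s_u)_2\frac{(j-1)_2}{(s_v-1)_2}\le(s_u)_2\frac{(j)_2}{(s_v)_2},
\]
because $j\le s_v$.
By induction from the root, $\E(J_v)_2\le(s_v)_2(k)_2/(n)_2\le(ks_v/n)^2$.
Therefore
\[
\sum_k\frac{\P(J_v\ge2)}k\le\sum_k\min\Big(\frac1k,\frac{ks_v^2}{n^2}\Big)\le\frac{4s_v}n .
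\]
It remains to sum over $v$.
\end{proof}

\begin{proposition}\label{prop-star}
Let $\theta\le1$ and $\tau=0$ in \eqref{tau}.
Then $\P(W_n\le t)\le e^{-c\sqrt n}\,\P(\tilde W_n\le t)$ for large $n$.
\end{proposition}

\begin{proof}
Let $\mathcal E$ be the set of trees with $W_n\le t$ and $s_v\le n/2$ for all $v\ne1$.
Since $s(n-s)$ increases on $[0,n/2]$, the set $\mathcal E$ is closed downwards under $\sqsubseteq$.

We first move the root to a centroid, by the computation behind the rumor centrality of \citet{SZ}.
Rename the nodes of $T_n$ by a uniform permutation.
A rooted tree has $n!/\prod_vs_v$ increasing labellings.
So by \eqref{law}, the probability of obtaining a given rooted tree on $\{1,\ldots,n\}$ is proportional to $\prod_vw(\deg(v))/s_v$.
Moving the root to a centroid does not increase $\prod_vs_v$.
It lowers one outdegree by one and raises another by one, and $\theta\le w(d+1)/w(d)\le n$ for $d<n$.
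As there are $n$ possible roots,
\begin{equation}\label{reroot}
\P(W_n\le t)\le\theta^{-1}n^2\,\P(T_n\in\mathcal E).
\end{equation}

Fix $\delta>0$, and let $\mathcal K$ be the set of powers of two in $[\sqrt n,n]$.
On $\mathcal E$ we have $P_n\le2W_n/n=o(n\log n)$.
By Lemma \ref{lem-leaves}, for large $n$ every shape in $\mathcal E$ admits a $k\in\mathcal K$ with $\E[I_k\mid\text{shape}]\le\delta k/2$.
Markov's inequality gives
\begin{equation}\label{scales}
\P(T_n\in\mathcal E)\le2\sum_{k\in\mathcal K}\P(T_n\in\mathcal E,\ I_k\le\delta k).
\end{equation}

Let $T$ be an increasing tree with $k$ nodes, of which $I\le\delta k$ are not leaves.
The ratio $(\tilde\theta-\tilde ai)/(\theta-ai)$ increases with $i$ and equals $1$ at $i=1$.
So \eqref{law} yields, for $\delta$ small enough and $k$ large,
\[
\frac{\P(\tilde T_k=T)}{\P(T_k=T)}\ge\Big(\frac{\tilde\theta}{\theta}\Big)^{I}\Big(\frac{2-\tilde\theta}{2-\theta}\Big)^{k-1-2I}\ge e^{ck}.
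\]
By Lemma \ref{lem-causal}, $\P(T_n\in\mathcal E\mid T_k=T)\le\P(\tilde T_n\in\mathcal E\mid\tilde T_k=T)$.
Summing over $T$, we get
\[
\P(T_n\in\mathcal E,\ I_k\le\delta k)\le e^{-ck}\,\P(\tilde T_n\in\mathcal E)\le e^{-ck}\,\P(\tilde W_n\le t).
\]
Together with \eqref{reroot} and \eqref{scales}, this proves the claim.
\end{proof}

\section{The right tail of the Wiener index}\label{sec-right}
We compare both models with a sum of independent variables, one for each edge of the path on $n$ nodes.
For $1\le s<n$ put $f_s:=s(n-s)/n^2$, and let $B_s$ be independent Bernoulli variables with $\P(B_s=1)=\theta/(m(s)+\theta)$.
Define
\[
S:=\sum_{s=1}^{n-1}f_sB_s\qquad\text{and}\qquad Z(\lambda):=\prod_{s=1}^{n-1}\Big(1+\frac{\theta e^{\lambda f_s}}{m(s)}\Big).
\]
Then $\E e^{\lambda S}=Z(\lambda)/Z(0)$ and $Z(0)\le n^C$.
The function $\log Z$ plays the role that $\int_1^\lambda2e^s\,ds/s$ has for the quicksort limit in \citet{FH}.

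\subsection{An upper bound for the Laplace transform}
The first lemma follows the induction of \citet{Roesler}.
We include the proof because the degrees may be unbounded.

\begin{lemma}\label{lem-roesler}
For every $R>0$ there is an $A$ such that $\E e^{u(P_k-\E P_k)}\le e^{Au^2k^2}$ whenever $k\ge1$ and $0\le uk\le R$.
\end{lemma}

\begin{proof}
For $k\ge2$ let $k_1,k_2,\ldots$ be the sizes of the children of the root.
Put $\psi(k):=\E P_k$, $z:=uk$, and
\[
d:=k-1+\sum_i\psi(k_i)-\psi(k),\qquad\xi:=1-\sum_ik_i^2/k^2 .
\]
By \eqref{ancestor} the increments of $\psi$ increase, so $\psi$ is superadditive and $d\le k$.
As $d$ is a conditional expectation of $P_k-\psi(k)$, we have $\E d=0$ and, by \eqref{moments}, $\E d^2\le Ck^2$.
Hence $\E e^{2ud}\le e^{C_Rz^2}$ for a constant $C_R$.

Since $\xi\ge1-\max_ik_i/k$, formula \eqref{child} gives $\P(\xi<\delta)\le C\delta$ for $\delta\le1/2$.
So we can choose $A$ with $\E e^{-2AR^2\xi}\le e^{-C_RR^2}$ for all $k$.
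By Jensen's inequality, $\E e^{-2Az^2\xi}\le e^{-C_Rz^2}$ for $z\le R$.

The claim is trivial for $k=1$.
For $k\ge2$, induction and the Cauchy--Schwarz inequality give
\[
\E e^{u(P_k-\psi(k))}\le e^{Az^2}\,\E e^{ud-Az^2\xi}\le e^{Az^2}.\qedhere
\]
\end{proof}

The next lemma refines the classical fact that the path maximizes the Wiener index.

\begin{lemma}\label{lem-extremal}
Let $h$ be a positive function on $\{1,\ldots,\lfloor n/2\rfloor\}$ with $h(i)\le h(j)$ whenever $i\le j$ and $i\le n/3$.
Then every rooted tree with $n$ nodes satisfies
\[
\prod_{v\ne\mathrm{root}}h(m(s_v))\le\prod_{s=1}^{n-1}h(m(s)).
\]
\end{lemma}

\begin{proof}
Call $m(s_v)$ the value of the edge above $v$.
It is the number of nodes on the smaller side of that edge.
We compare the list of these values with the list $m(1),\ldots,m(n-1)$.

Let $k\le n/2$, and suppose that some edge has value at least $k$.
Root each of its two sides at the endpoint of the edge.
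Each side contains a minimal subtree with at least $k$ nodes, and all edges within this subtree have value less than $k$.
So at most $n-1-2(k-1)$ edges have value at least $k$.
The second list has exactly this many entries that are at least $k$.

Distinct edges of equal value less than $n/2$ have disjoint smaller sides, and at most one edge has value $n/2$.
So a value greater than $n/3$ occurs in the first list at most as often as in the second.
Delete all entries greater than $n/3$ from the first list, and delete equal entries from the second.
After sorting, the rest of the first list is entrywise at most the rest of the second, and its entries are at most $n/3$.
This proves the claim.
\end{proof}

\begin{lemma}\label{lem-laplace}
For every $\eta>0$ there is a $\lambda_0$ such that, for large $n$ and all $\lambda\in[\lambda_0,\sqrt n]$,
\[
\E e^{\lambda W_n/n^2}\le n^{(\theta+\eta)\lambda}Z(\lambda).
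\]
\end{lemma}

\begin{proof}
Fix $R\ge6$, let $\lambda\ge2R$, and put $\varepsilon:=R/\lambda$ and $K:=\varepsilon n$.
The constants $C$ below do not depend on $R$.
The \emph{skeleton} of $T_n$ is the tree of nodes of size greater than $K$.
We mark its nodes by their sizes, order siblings by age and forget the labels.

Given the skeleton and the sizes $k_i\le K$ of the subtrees hanging from it, these subtrees are independent trees of the same model.
One of size $k$ contributes at most $n(P_k+k)$ to $W_n$.
By \eqref{moments} and Lemma \ref{lem-roesler} with $u=\lambda/n$,
\begin{equation}\label{split}
\E e^{\lambda W_n/n^2}\le e^{\lambda(\theta\log n+C+AR)}\sum_\sigma\P(\text{skeleton}=\sigma)\prod_{v\in\sigma\setminus\{\mathrm{root}\}}e^{\lambda f_{s_v}},
\end{equation}
where $\sigma$ runs over the possible skeletons.

Divide $\sigma$ into \emph{chains} by cutting all edges that lead down from a node with at least two children in $\sigma$.
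Since $\sigma$ has at most $1/\varepsilon$ leaves, there are at most $2/\varepsilon$ chains.
Reveal the skeleton from the root downwards.
By \eqref{child}, a step from size $s$ to size $j$ within a chain has conditional probability at most $\theta r_j/(jr_s)$.
We bound all other conditional probabilities by $1$.
Along each chain, the ratios $r_j/r_s$ telescope to at most $Cn$.
Inserting a factor $\theta/s_v$ for the first node of a chain costs at most another $Cn$.
Finally, $s_v\ge\max(m(s_v),K)$.
So the term of $\sigma$ in the sum in \eqref{split} is at most
\[
n^{C/\varepsilon}\prod_{v\in\sigma\setminus\{\mathrm{root}\}}g(m(s_v)),\qquad\text{where }g(i):=\frac{\theta e^{\lambda f_i}}{\max(i,K)}.
\]

Group the skeletons by the way their chains are joined and by the first and last size in every chain.
There are at most $n^{C/\varepsilon}$ groups.
For a given group, let $\sigma^*$ be the marked tree in which every chain runs through all integers between its first and last size.
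Each member of the group is determined by a subset of the non-root nodes of $\sigma^*$.
Hence the products $\prod g(m(s_v))$ add up over the group to at most
\begin{equation}\label{group}
\prod_{v\in\sigma^*\setminus\{\mathrm{root}\}}\big(1+g(m(s_v))\big).
\end{equation}
By attaching leaves to the last nodes of its chains, we can complete $\sigma^*$ to a tree with $n$ nodes in which the marks are the true sizes.
For $i\le j\le n/2$ and $i\le n/3$ we have
\[
\log\frac{g(j)}{g(i)}\ge(j-i)\Big(\frac{\lambda(n-i-j)}{n^2}-\frac1K\Big)\ge(j-i)\frac\lambda n\Big(\frac16-\frac1R\Big)\ge0 .
\]
So Lemma \ref{lem-extremal} applies to $h=1+g\ge1$, and \eqref{group} is at most $Z(\lambda)$.
Altogether,
\[
\E e^{\lambda W_n/n^2}\le n^{(\theta+C/R)\lambda}\,e^{(C+AR)\lambda}\,Z(\lambda).
\]
Choose first $R$ and then $n$ large.
\end{proof}

\subsection{A lower bound for the tail}
Like \citet{MH} and \citet{AKN}, we produce a large value by long paths of unbalanced splits.
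Lemma \ref{lem-path} describes such paths exactly.

\begin{lemma}\label{lem-lower}
Fix $\eta\in(0,\theta/2)$.
For large $n$,
\begin{align}
\P(W_n/n^2\ge y)&\ge n^{-C}\,\P(S\ge y)&&\text{for all }y,\label{lower1}\\
\P\big(W_n/n^2\ge y+(\theta-2\eta)\log n\big)&\ge n^{-C}\,\P(S\ge y)&&\text{for }0\le y\le\log^3n.\label{lower2}
\end{align}
\end{lemma}

\begin{proof}
Let $G$ be the event that the root has exactly two children, of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-1-n_1$.
By \eqref{law},
\[
\P(G)\ge\frac{\theta\,r_{n_1}r_{n_2}}{2n_1n_2r_n}\ge n^{-C}.
\]
On $G$, choose a path in each of the two subtrees as in Lemma \ref{lem-path}, and select its nodes below the root of that subtree.
Select the root of the $i$th subtree independently with probability $\theta/(n_i+\theta)$.
For $s\le n_1$, let $B_s$ indicate that a node of size $s$ is selected in the first subtree.
For $s>n_1$, let it indicate that a node of size $n-s$ is selected in the second.
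Given $G$, the $B_s$ have the law prescribed above, and the selected nodes contribute exactly $n^2S$ to $W_n$.
This proves \eqref{lower1}.

Now choose $\gamma>0$ with $(1-\gamma)(\theta-\eta)>\theta-2\eta$, and let $K=n^{1-\gamma}$.
Counting the selected nodes of size greater than $K$ and all nodes of size at most $K$, we get on $G$
\[
W_n\ge n^2S-nK\sum_sB_s+(n-K)X_K .
\]
For large $n$ this is at least $n^2(S+(\theta-2\eta)\log n)$, unless $\sum_sB_s>n^\gamma$ or $X_K\le(\theta-\eta)n\log K$.
These exceptions have probability at most $\exp(-n^{\gamma-o(1)})$, by $\E\exp(\sum_sB_s)\le n^C$ and Lemma \ref{lem-bulk}.
On the other hand, $S\ge y$ holds if $B_s=1$ for the $\lceil5y\rceil$ indices closest to $n/2$.
So $\P(G)\,\P(S\ge y)\ge\exp(-C\log^4n)$, and the exceptions are negligible.
This proves \eqref{lower2}.
\end{proof}

It remains to show that the true tail of $S$ exceeds the Chernoff bound for the smaller parameter.
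Let $y^*:=\sum_sf_s$.
By Lemma \ref{lem-extremal}, $n^2y^*$ is the largest Wiener index of a tree with $n$ nodes.

\begin{lemma}\label{lem-tilt}
Let $y=y_n\to\infty$ with $y\le y^*$.
There are $\lambda=\lambda_n\le\sqrt n$ and $L=L_n\ge cy$, with $\lambda\to\infty$ and $\lambda=O(\sqrt L)$, such that for large $n$
\[
\P(S\ge y)\ge n^{-C}e^{cL}\,\tilde Z(\lambda)\,e^{-\lambda y}.
\]
\end{lemma}

\begin{proof}
Let $Q$ be the law with density $e^{\lambda S}Z(0)/Z(\lambda)$.
Under $Q$ the $B_s$ are independent, and their means $p_s$ satisfy $p_s/(1-p_s)=\theta e^{\lambda f_s}/m(s)$.
Let $\mu$ and $\sigma^2$ be the mean and variance of $S$ under $Q$, and put $L:=\sum_sp_s$.
Since $f_s\le m(s)/n$, we have $\mu\le\theta e^{\lambda/4}$.
In particular, $\mu-2\sigma<y$ at $\lambda=0$.

If possible, choose $\lambda\in[0,\sqrt n]$ with $\mu-2\sigma=y$ (first case).
Otherwise let $\lambda=\sqrt n$; then $\mu-2\sigma<y$ by continuity (second case).
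In both cases $\lambda\to\infty$.
The indices in $[n/3,2n/3]$ show that
\[
L\ge c\min(n,e^{\lambda/5}).
\]
Hence $L\to\infty$, $\min(\lambda,\log n)=O(\log L)$ and $\lambda=O(\sqrt L)$.
Moreover, $L\ge4\mu\ge4y$ in the first case, and $L\ge cn\ge cy$ in the second.

Call $s$ \emph{saturated} if $\lambda f_s\ge3\log n$.
From $1-p_s\le ne^{-\lambda f_s}/\theta$ we get
\begin{equation}\label{saturated}
\sum_{s\text{ saturated}}(1-p_s)(\lambda f_s)^2=o(1).
\end{equation}
All other indices have $\lambda f_s=O(\log L)$.
So $\lambda^2\sigma^2=O(L\log^2L)$, and $\lambda\sigma=o(L)$.

We claim that
\begin{equation}\label{window}
Q\big(y\le S\le y+o(L)/\lambda\big)\ge e^{-o(L)}.
\end{equation}
In the first case, $Q(y\le S\le y+4\sigma)\ge3/4$ by Chebyshev's inequality.
In the second case, $f_s\ge m(s)/(2n)$ shows that only $O(\sqrt n\log n)$ indices are not saturated.
Each of them has $p_s\ge c/n$.
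With \eqref{saturated}, it follows that both
\[
-\log Q(S=y^*)=-\sum_s\log p_s\qquad\text{and}\qquad\lambda(y^*-\mu)=\sum_s(1-p_s)\lambda f_s
\]
are $O(\sqrt n\log^2n)=o(L)$.
As $0\le y^*-y\le y^*-\mu+2\sigma$, we again obtain \eqref{window}.

Changing the measure back gives $\P(S\ge y)\ge n^{-C}Z(\lambda)e^{-\lambda y-o(L)}$.
The lemma follows because
\[
\frac{\tilde Z(\lambda)}{Z(\lambda)}=\prod_s\Big(1-\big(1-\tilde\theta/\theta\big)p_s\Big)\le\exp\Big(-\big(1-\tilde\theta/\theta\big)L\Big).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop-right}
Let $\tau\ge\theta$ in \eqref{tau}.
Then $\P(\tilde W_n\ge t)\le\P(W_n\ge t)$ for large $n$.
\end{proposition}

\begin{proof}
We may assume $x\le y^*$, since otherwise both sides vanish.
Let $\eta:=(\theta-\tilde\theta)/4$ and
\[
y:=\begin{cases}x-(\theta-2\eta)\log n,&\text{if }x\le\log^3n,\\ x,&\text{if }x>\log^3n.\end{cases}
\]
Then $y\to\infty$.
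Take $\lambda$ and $L$ from Lemma \ref{lem-tilt}.
That lemma and Lemma \ref{lem-lower} give
\[
\P(W_n\ge t)\ge n^{-C}e^{cL}\tilde Z(\lambda)e^{-\lambda y}.
\]
Lemma \ref{lem-laplace}, applied to $\tilde\theta$, and Markov's inequality give
\[
\P(\tilde W_n\ge t)\le n^{(\tilde\theta+\eta)\lambda}\tilde Z(\lambda)e^{-\lambda x}.
\]
Hence
\[
\frac{\P(\tilde W_n\ge t)}{\P(W_n\ge t)}\le\exp\Big(C\log n-cL+\lambda\big((\tilde\theta+\eta)\log n-(x-y)\big)\Big).
\]
If $x\le\log^3n$, the exponent is at most $(C-\eta\lambda)\log n$, and $\lambda\to\infty$.
If $x>\log^3n$, then $\log n=O(L^{1/3})$, so the exponent is at most $-cL+O(L^{5/6})$.
In both cases the ratio tends to $0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-wiener}]
Suppose that for infinitely many $n$ there is a $t_n$ with $\P(\tilde W_n>t_n)>\P(W_n>t_n)$.
The Wiener index is a non-negative integer, so we may take $t_n\in\{\frac12,\frac32,\ldots\}$.
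Then it does not matter whether inequalities with $t_n$ are strict.
Along a further subsequence, \eqref{tau} holds for some $\tau\in[0,\infty]$.
This contradicts Proposition \ref{prop-left} or \ref{prop-star} if $\tau<\theta$, and Proposition \ref{prop-right} if $\tau\ge\theta$.
\end{proof}

\begin{remark}
Two questions remain open.
Our proof gives no explicit value of $n_0$ in Theorem \ref{thm-wiener}, and we do not know whether $n_0=1$ is possible.
We also do not know whether the $\tilde b$-ary tree can be nested in the $b$-ary tree when $3\le b<\tilde b$.
By Theorem \ref{thm-nested}(ii), such a coupling cannot be causal.
\end{remark}

\end{document}
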